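# Boltzmann Exploration on Hidden and Changing Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit problem with graph-structured feedback, pulling an arm reveals the rewards of its neighbors. Almost Boltzmann Exploration (Gupta et al., 2019) exploits this without knowing the graph, provided the rewards are stochastic and the graph is fixed and undirected. In contrast, Cohen et al. (2016) showed that a hidden graph can be useless when the rewards are adversarial and the graph changes in every round. We determine what happens between these extremes. Suppose that the rewards of $K$ arms are an arbitrary sequence of length $T$, and that a hidden directed graph with independence number at most $\beta$ changes $S$ times, at unknown moments. We give an almost Boltzmann algorithm with regret $O(\sqrt{\beta T\ln K\ln T}+\beta S\ln T)$, which needs no knowledge of $\beta$, $S$ or $T$. A lower bound matches this up to logarithmic factors when $\beta\ge3$ and $K\ge\min\{\beta S,T\}$. For graphs drawn i.i.d. from an unknown law, we show that Boltzmann exploration itself has regret $\tilde O(\sqrt{\beta T})$ against adaptive adversaries, once the sample mean of each arm is replaced by the time average of its last observed reward, slowly faded. With a self-tuning temperature, the same rule also has regret $O(\beta\ln^4(KT)/\Delta)$ for stochastic rewards with gap $\Delta$.

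## 1 Introduction

At time $t$, Boltzmann exploration pulls arm $i$ with probability

$$p_t(i)\propto e^{\eta_t\hat\mu_t(i)},\tag{1}$$

where $\hat\mu_t(i)$ is the mean of the rewards observed for that arm. Cesa-Bianchi et al. (2017) proved that monotone schedules $\eta_t$ are suboptimal even for stochastic rewards. Gupta et al. (2019) repaired the schedule $\eta_t\propto\sqrt t$ by inserting short phases of forced exploration, and called the result Almost Boltzmann Exploration (ABE).

Rule (1) never asks how likely an observation was. It can therefore use side observations from a feedback graph that the player does not know. On a fixed undirected graph with independence number $\beta$, ABE has regret $O(\beta\log^{1+\alpha}T)$ for a parameter $\alpha>0$. This notation hides terms that are polynomial in $K$ and exponential in a power of the inverse gap. Gupta et al. leave directed graphs open. They also raise the practical question of choosing between algorithms for stochastic and for adversarial rewards.

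For adversarial rewards, the optimal regret is $\tilde\Theta(\sqrt{\beta T})$ if the whole graph is revealed in each round (Mannor and Shamir, 2011; Kocák et al., 2014; Alon et al., 2017). The algorithms divide each observation by its probability, which they compute from the graph. Recent refinements also assume a known graph (Ito et al., 2022; Zhang et al., 2026).

Much less is known when the graph is hidden. Cohen et al. (2016) obtain near-optimal bounds for stochastic rewards and arbitrary hidden graphs. For adversarial rewards, they prove a lower bound of $\Omega(\sqrt{KT})$ with $\beta=O(1)$, using a graph that changes in every round. Kocák et al. (2016) treat Erdős–Rényi graphs. Esposito et al. (2022) treat graphs with independent random edges, whose probabilities they estimate by pulling all arms in turn. Learning a graph in this way takes at least $K$ pulls, and the work is lost whenever the graph changes. This is prohibitive when $K$ is large, which is where side observations matter most.

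We therefore ask three questions.

1. Can a rule as simple as (1) exploit a hidden directed graph against adversarial rewards, with only logarithmic dependence on $K$?
2. Can one such rule be nearly optimal for both stochastic and adversarial rewards, without knowing even $\beta$?
3. If the hidden graph changes, what does each change cost?

Our answers are as follows.

1. Let the graph be fixed, or i.i.d. with arbitrarily dependent edges. Then (1) with $\eta_t$ of order $\sqrt t$ has regret $O(\sqrt{\beta T\ln K\ln T})$ after a change in how rewards are averaged (Theorem 1). The rule uses no importance weights and no forced exploration.
2. With a temperature computed from the observations, the regret is $\tilde O(\sqrt{\beta T})$ for adversarial rewards and $O(\beta\ln^4(KT)/\Delta)$ for stochastic rewards, simultaneously (Theorem 2).
3. Each change costs $\tilde\Theta(\beta)$, additively. This is our main result (Theorems 3 and 4). For $\beta\ge3$ and $K\ge\min\{\beta S,T\}$, the minimax regret with $S$ changes is
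$$\tilde\Theta\big(\min\{T,\ \sqrt{\beta T}+\beta S\}\big).$$
Thus hiding the graph is essentially free for up to $\sqrt{T/\beta}$ changes. Restarting at each change would only give $\tilde O(\sqrt{\beta ST})$, even if the change times were known.

Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\ln K$ and $\ln T$, and $O$ hides only universal constants.

## 2 Algorithms

### 2.1 MAB Problem with a Hidden Graph

There are $K\ge2$ arms and $T\ge3$ rounds. We work with losses $\ell_t\in[0,1]^K$, defined as one minus the rewards. In round $t$ there is a directed graph $G_t$ on $[K]$ that contains all self-loops. Write $N_t(j)$ for the out-neighborhood of $j$. The player pulls an arm $k_t$ and sees only the pairs $(i,\ell_t(i))$ with $i\in N_t(k_t)$. The regret is

$$R_T=\max_{i\in[K]}\ \mathbb E\sum_{t=1}^T\big(\ell_t(k_t)-\ell_t(i)\big).$$

The independence number $\beta(G)$ is the largest size of a set with no edge, in either direction, between distinct members.

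In the **stationary model**, the adversary chooses $\ell_t$ knowing the entire past. Then $G_t$ is drawn from a fixed unknown law, independently of the past, of $\ell_t$ and of $k_t$. We assume $\mathbb E\beta(G_t)\le\beta$. A fixed graph is a special case.

Our first algorithm *holds each observed loss until the arm is observed again*. An arm that is seen with probability $q$ waits about $1/q$ rounds for its next observation. Holding therefore gives the observation the correct weight, although $q$ is unknown. The held losses also lie in $[0,1]$, so the Boltzmann distribution moves slowly and $q$ changes little during the wait. Letting the held loss fade toward zero compensates for the change that remains.

Using a waiting time in place of an inverse probability is the idea of geometric resampling (Neu and Bartók, 2016). There the wait is simulated, which here would require the graph. Fading plays the role of the implicit exploration of Kocák et al. (2014). Wei and Luo (2018) use the last observed loss as a prediction, together with importance weights.

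**Algorithm 1: Boltzmann exploration with held losses**

Parameters: a floor $a\ge0$ and temperatures $15\le\tau_1\le\tau_2\le\cdots$. Put $\gamma_t=3/\tau_t$ and $x_0=X_0=0$. For $t=1,2,\dots$:

1. Compute $b_t(i)\propto\exp(-X_{t-1}(i)/\tau_t)$ and $p_t(i)=(b_t(i)+a)/(1+Ka)$.
2. Pull $k_t\sim p_t$.
3. Set $x_t(i)=\ell_t(i)$ if $i$ is observed, and $x_t(i)=(1-\gamma_t)x_{t-1}(i)$ otherwise.
4. Set $X_t=X_{t-1}+x_t$.

We use two schedules.

**Schedule A** takes $a=0$ and $\tau_t=15+\sqrt t/\eta$. This is rule (1) with $\hat\mu_t=1-X_{t-1}/(t-1)$ and $\eta_t=(t-1)/\tau_t\sim\eta\sqrt t$.

**Schedule B** tunes itself by measuring how stale the held losses are. Let $v_0=0$. Set $v_t(i)=0$ if $i$ is observed in round $t$, and $v_t(i)=\gamma_t+(1-\gamma_t)v_{t-1}(i)$ otherwise. With $H$ denoting Shannon entropy, define

$$Z_t=\sum_{s\le t}\big(\gamma_s+\langle p_s,v_{s-1}\rangle\big),\qquad \mathcal H_t=\sum_{s\le t}H(b_s).$$

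Take $L=\ln(KT)$, $a=1/(KT)$, $\tau_1=15$ and

$$\tau_{t+1}=\tau_t+\frac{Z_t}{L(Z_t+\mathcal H_t)}.\tag{2}$$

The use of cumulative entropy to adapt to stochastic losses follows Ito et al. (2022), who assume a known graph.

### 2.2 Changing Graphs

In the **changing model**, the losses and graphs are arbitrary but fixed before play. We assume that $\beta(G_t)\le\beta$ for all $t$, and that $G_t\ne G_{t-1}$ for at most $S$ values of $t$.

Holding can now be biased, because a change may hide an arm just after it shows a large loss. Our second algorithm instead *records the neighborhoods of the arms it pulls, and later pulls these arms again in random order*.

- When a uniformly chosen record is replayed, the player knows the probability with which each arm should appear. This gives usable importance weights.
- An arm that fails to appear is charged nothing, so no loss is overestimated in expectation. The failure also proves that the graph has changed.
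- Recorded arms come from an old Boltzmann distribution $\pi$. Half of the pulls are drawn from $2p-\pi$, so that on average play follows the current Boltzmann distribution $p$.

Schneider and Zimmert (2023) also collect observations under a frozen distribution while playing the current one, in their work on cross-learning between contexts.

**Algorithm 2: Almost Boltzmann exploration with replay**

Initialize $X=0\in\mathbb R^K$ and $Z=0$. Play proceeds in epochs, which consist of blocks of six rounds.

At the start of an epoch, set $\tau=8+Z/\ln K$, $\pi(i)\propto e^{-X(i)/\tau}$ and $Y=0$, and empty the bag of records. For blocks $m=1,\dots,\lfloor\tau/4\rfloor$:

1. Compute $p(i)\propto\pi(i)\exp(-\min\{Y(i),\tau/2\}/\tau)$.
2. Let $c(i)$ be the number of records $(j,A)$ in the bag with $i\in A$. Add $z^0+z^1$ to $Z$, where
$$z^0=\sum_{i:\,c(i)=0}\pi(i),\qquad z^1=\frac1\tau\sum_{i:\,c(i)>0}\pi(i)\frac m{c(i)}.$$
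3. Play the following six rounds in uniformly random order. In each, $t$ denotes the current time.
   - *Two recording rounds.* Pull $j\sim\pi$ and create the record $(j,N_t(j))$. It enters the bag at the end of the block.
   - *Three balancing rounds.* Pull $j\sim2p-\pi$.
   - *One replay round.* If $m=1$, pull $j\sim\pi$. Otherwise remove a uniformly random record $(j,A)$ from the bag and pull $j$. Add $m\,\ell_t(i)/c(i)$ to $Y(i)$ for each $i\in A\cap N_t(j)$, and raise an *alarm* if $N_t(j)\ne A$.
4. If there was an alarm, end the epoch.

At the end of the epoch, add $\min\{Y(i),\tau/2\}$ to $X(i)$ for every $i$.

At the start of block $m\ge2$, the bag has exactly $m$ records. Since $e^{1/2}<2$, the cap on $Y$ gives

$$\pi/2\le p\le2\pi.\tag{3}$$

In particular, $2p-\pi$ is a probability vector.

## 3 Analysis

Both analyses use two standard estimates, which are proved in the supplementary material. The first says that few arms are poorly observed. It is a weighted version of the Turán-type argument of Cohen et al. (2016).

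**Lemma 1.** *Let $G$ be a random directed graph with all self-loops and $\mathbb E\beta(G)\le\beta$. For a distribution $p$ on the arms, let $q(i)=\sum_jp(j)\,\mathbb P(j\to i)$. Then, for $0<\gamma\le1$ and $m>0$,*

$$\sum_i\frac{p(i)}{\max\{q(i),\gamma\}}\le1+2\beta\ln\frac1\gamma,\qquad \sum_ip(i)e^{-mq(i)}\le\frac{2\beta}m.$$

The second is the usual pathwise bound for exponential weights. Operations on vectors are coordinatewise.

**Lemma 2.** *Let $y_1,\dots,y_n\in[0,\infty)^K$ and $0<\tau_1\le\dots\le\tau_n$. Let $b_s\propto\exp(-\sum_{r<s}y_r/\tau_s)$. For every arm $i$,*

$$\sum_{s=1}^n\big(\langle b_s,y_s\rangle-y_s(i)\big)\le\Pi+\sum_{s=1}^n\frac{\langle b_s,y_s^2\rangle}{2\tau_s},$$

*where $\Pi=\tau_1\ln K+\sum_{s=2}^n(\tau_s-\tau_{s-1})H(b_s)\le\tau_n\ln K$.*

### 3.1 Analysis of Algorithm 1

We work in the stationary model, and sums over $t$ end at $T$. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds and $\ell_t$. Under this conditioning, arm $i$ is observed with probability $q_t(i)=\sum_jp_t(j)\,\mathbb P(j\to i)$. Define

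$$w_t(i)=\frac{p_t(i)}{q_t(i)+\gamma_t},\qquad W_t=\sum_iw_t(i).$$

Let $\bar\tau=15+\sqrt T/\eta$ under Schedule A, and $\bar\tau=15+T$ under Schedule B. Then $\tau_t\le\bar\tau$, so Lemma 1 gives

$$W_t\le Q:=1+2\beta\ln\bar\tau.$$

We first show that the sampling and observation probabilities move slowly.

**Lemma 3.** *Under either schedule, for $t\ge2$, the ratios $p_t(i)/p_{t-1}(i)$ and $q_t(i)/q_{t-1}(i)$ lie in $[1-\gamma_t,(1-\gamma_t)^{-1}]$.*

*Proof.* Since $q_t(i)$ is a fixed nonnegative linear form in $p_t$, it suffices to show that $|\ln p_t(i)-\ln p_{t-1}(i)|\le\gamma_t$.

Under Schedule A, we have $X_{t-2}(i)\le t-2$ and $(\tau_t-\tau_{t-1})/\tau_{t-1}\le1/(2t-2)$. Hence

$$\frac{X_{t-1}(i)}{\tau_t}-\frac{X_{t-2}(i)}{\tau_{t-1}}\in\Big[-\frac1{2\tau_t},\frac1{\tau_t}\Big]$$

for every $i$. After normalization, $\ln p_t(i)$ changes by at most $3/(2\tau_t)$.

Under Schedule B, first add $x_{t-1}$ at the fixed temperature $\tau_{t-1}$. This changes $\ln b(i)$, and hence $\ln(b(i)+a)$, by at most $1/\tau_{t-1}$. Next raise the temperature continuously to $\tau_t$. Along this path,

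$$\frac{d\,b(i)}{d\tau}=\frac{b(i)\ln(1/b(i))-b(i)H(b)}\tau.$$

For $u\in(0,1]$ we have

$$u\ln(1/u)=uL+u\ln(a/u)\le uL+a.\tag{4}$$

Both terms in the numerator thus lie in $[0,L(b(i)+a)]$, so $|d\ln(b(i)+a)/d\tau|\le L/\tau$. By (2), the temperature rises by at most $1/L$. The total change is at most $2/\tau_{t-1}\le3/\tau_t$. ∎

Slow movement allows summation by parts.

**Lemma 4.** *Let $y_t\in[0,1]^K$ be determined by the first $t$ rounds, and let $\sigma\le T$ be a stopping time. Then*

$$\mathbb E\sum_{t>\sigma}\langle w_t,\mathbb E_ty_t-y_{t-1}\rangle\le Q+3\,\mathbb E\sum_{t>\sigma}\gamma_t\langle w_t,y_{t-1}\rangle.$$

*Under Schedule B, the same bound holds for the absolute value of the left side.*

*Proof.* Both $w_t$ and the event $\{t>\sigma\}$ are determined before round $t$. We may therefore replace $\mathbb E_ty_t$ by $y_t$. If $\sigma<T$, the resulting sum equals

$$\langle w_T,y_T\rangle-\langle w_{\sigma+1},y_\sigma\rangle+\sum_{t\ge\sigma+2}\langle w_{t-1}-w_t,y_{t-1}\rangle.$$

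The difference of the first two inner products lies in $[-Q,Q]$. Lemma 3, together with $\gamma_t\le\gamma_{t-1}\le1/5$, gives

$$w_{t-1}\le(1-\gamma_t)^{-2}w_t\le(1+3\gamma_t)w_t.$$

Under Schedule B we also have $\gamma_{t-1}\le\gamma_t/(1-\gamma_t)$, because $\tau_t-\tau_{t-1}\le3$. Hence $w_{t-1}\ge(1-\gamma_t)^2w_t\ge(1-3\gamma_t)w_t$. ∎

The next lemma shows that held losses can replace true losses on both sides of the regret.

**Lemma 5.** *For every arm $i$,*

$$\mathbb E\sum_tx_t(i)\le\mathbb E\sum_t\ell_t(i)+\mathbb E\sum_t\gamma_t.$$

*Moreover,*

$$\mathbb E\sum_t\langle p_t,\ell_t\rangle\le\mathbb E\sum_t\langle p_t,x_t\rangle+Q+\mathbb E\sum_t\gamma_t(1+4W_t).$$

*Proof.* Coordinatewise,

$$\mathbb E_tx_t=q_t\ell_t+(1-q_t)(1-\gamma_t)x_{t-1}.\tag{5}$$

Divide by $q_t$, which is at least $(4/5)^t/K$. Lemma 3 gives $(1-\gamma_t)/q_t\le1/q_{t-1}$, so

$$\mathbb E_t\frac{x_t}{q_t}\le\frac{x_{t-1}}{q_{t-1}}+\ell_t-x_{t-1}+\gamma_t,$$

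where $x_0/q_0$ is read as zero. Take expectations and sum over $t$. The ratios telescope, and $x_T/q_T\ge x_T$. This proves the first claim.

Equation (5) also gives $\mathbb E_tx_t-x_{t-1}\ge(q_t+\gamma_t)(\ell_t-x_{t-1})-\gamma_t$. Taking the inner product with $w_t$,

$$\langle p_t,\ell_t-x_{t-1}\rangle\le\langle w_t,\mathbb E_tx_t-x_{t-1}\rangle+\gamma_tW_t.$$

By Lemma 4, the expected sum of the right side is at most $Q+4\,\mathbb E\sum_t\gamma_tW_t$. Finally, $x_0=0$, and Lemma 3 gives $\langle p_t,x_{t-1}\rangle\le\langle p_{t-1},x_{t-1}\rangle+\gamma_t$ for $t\ge2$. ∎

**Corollary 1.** *With $\Pi$ as in Lemma 2,*

$$R_T\le\mathbb E\Pi+1+Q+\mathbb E\sum_t\gamma_t(3+4W_t).$$

*Proof.* Apply Lemma 2 to $y_t=x_t$. Each quadratic term is at most $\gamma_t/6$. Replacing $b_t$ by $p_t\le b_t+a$ costs at most $TKa\le1$ in total. Now use Lemma 5. ∎

**Theorem 1.** *In the stationary model, Algorithm 1 with Schedule A satisfies*

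$$R_T\le\Big(15+\frac{\sqrt T}\eta\Big)\ln K+2Q+42\,\eta\,Q\sqrt T.$$

*For $\eta=\sqrt{\ln K/(\beta\ln T)}$, we have $R_T=O(\sqrt{\beta T\ln K\ln T})$.*

*Proof.* In Corollary 1, use $\Pi\le\tau_T\ln K$, $W_t\le Q$ and $\sum_t\gamma_t\le6\eta\sqrt T$. For the second claim we may assume $\beta\ln K\ln T<T$, since $R_T\le T$. Then $Q=O(\beta\ln T)$ and every term has the stated order. ∎

We turn to Schedule B. The player cannot compute $W_t$, but the observable quantity $Z_T$ can take its place.

**Lemma 6.** *Under Schedule B, $\mathbb E\sum_t\gamma_tW_t\le Q+4\,\mathbb EZ_T$. Moreover, for every $\lambda>0$,*

$$\mathbb EZ_T\le\lambda+2+2Q+54\,QL^2\Big(1+\frac{\mathbb E\mathcal H_T}\lambda\Big).$$

*Proof.* We have $\mathbb E_tv_t=(1-q_t)(\gamma_t+(1-\gamma_t)v_{t-1})$. Since $(q_t+\gamma_t)/2\le q_t+\gamma_t-q_t\gamma_t\le q_t+\gamma_t$, it follows that

$$\gamma_t-(q_t+\gamma_t)(\gamma_t+v_{t-1})\le\mathbb E_tv_t-v_{t-1}\le\gamma_t-\tfrac12(q_t+\gamma_t)v_{t-1}.\tag{6}$$

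The left inequality gives

$$\gamma_tW_t\le\langle w_t,\mathbb E_tv_t-v_{t-1}\rangle+\gamma_t+\langle p_t,v_{t-1}\rangle.$$

Sum over $t$ and apply Lemma 4, noting that $\gamma_tw_t\le p_t$. This proves the first claim.

Let $\sigma$ be the first time that $Z_t\ge\lambda$, or $T$ if there is none. Then $Z_\sigma\le\lambda+2$. The right inequality in (6) gives

$$\langle p_t,v_{t-1}\rangle\le2\gamma_tW_t-2\langle w_t,\mathbb E_tv_t-v_{t-1}\rangle.$$

Sum over $t>\sigma$ and apply the two-sided form of Lemma 4 to obtain

$$\mathbb EZ_T\le\lambda+2+2Q+9Q\,\mathbb E\sum_{t>\sigma}\gamma_t.$$

For $t>\sigma$, rule (2) implies $\tau_t\ge(t-\sigma)\lambda/(L(\lambda+\mathcal H_T))$. Therefore

$$\sum_{t>\sigma}\gamma_t\le3L(1+\ln T)\Big(1+\frac{\mathcal H_T}\lambda\Big)\le6L^2\Big(1+\frac{\mathcal H_T}\lambda\Big).\qquad∎$$

**Theorem 2.** *In the stationary model, Algorithm 1 with Schedule B satisfies*

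$$R_T=O\Big(\sqrt{\beta T\ln K\,\ln^3(KT)}\Big).$$

*Suppose that the loss vectors are i.i.d. and independent of the graphs, and that one arm has mean loss smaller than every other by at least $\Delta>0$. Then the same algorithm satisfies*

$$R_T=O\big(\beta\ln^4(KT)/\Delta\big).$$

*Proof.* Since $\mathcal H_1=\ln K$, we have $\mathcal H_{t+1}\le2\mathcal H_t$. Thus

$$\sum_{t<T}\frac{H(b_{t+1})}{\mathcal H_t}\le2\ln\frac{\mathcal H_T}{\mathcal H_1}\le2L.$$

By (2), it follows that $\Pi\le15\ln K+2Z_T$. Corollary 1 and Lemma 6 now give $R_T\le15\ln K+1+5Q+21\,\mathbb EZ_T$. We have $Q=O(\beta L)$. Choosing $\lambda=\sqrt{QL^2\,\mathbb E\mathcal H_T}$ in Lemma 6 yields

$$R_T=O\Big(\beta L^3+\sqrt{\beta L^3\,\mathbb E\mathcal H_T}\Big).\tag{7}$$

The first claim follows from $\mathcal H_T\le T\ln K$ and $R_T\le T$.

In the stochastic case, let arm 1 be optimal. Apply (4) to the other arms, and $u\ln(1/u)\le1-u$ to arm 1. This gives

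$$H(b_t)\le2L(1-b_t(1))+1/T.$$

Since $p_t\ge b_t/2$, we have $R_T\ge\frac\Delta2\,\mathbb E\sum_t(1-b_t(1))$. Hence $\mathbb E\mathcal H_T\le4LR_T/\Delta+1$. Substitute this in (7) and solve for $R_T$. ∎

For purely stochastic losses, the elimination algorithm of Cohen et al. (2016) has fewer logarithmic factors. Theorem 2 adds the adversarial guarantee for the same algorithm.

### 3.2 Analysis of Algorithm 2

We work in the changing model, and now put $Q=1+2\beta\ln T$. We discard the last incomplete block, at a cost of at most 5. All sums run over the complete blocks that are played, and we omit block indices. Let $\bar\ell$ be the average of the six loss vectors in a block, and let $Z_{\mathrm{fin}}=\sum(z^0+z^1)$.

For block $m$ of a given epoch, we use two levels of information.

- $\mathcal F$ is the full history before the block.
- $\mathcal C$ consists of the history before the epoch, the order of the rounds in the epoch's earlier blocks, which records were replayed in them, and the arms of those replayed records.

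Records are identified by their order of creation, so $\mathcal C$ does not include the arms still in the bag.

**Lemma 7.** *Whether the epoch reaches block $m$ is determined by $\mathcal C$. Given $\mathcal C$, on this event, the arms in the bag are i.i.d. with law $\pi$. They are independent of the order of the block's rounds and of which record it replays.*

*Proof.* Fix the history before the epoch, and hence $\pi$ and $\tau$. For all its potential blocks, draw in advance the orders of the rounds, the choices of records to replay, and the arms to be recorded. These three collections are independent, and the arms are i.i.d. with law $\pi$. None of their laws involves $p$.

The graphs are fixed in advance. An alarm therefore depends only on the replayed arm and the two times at which it was pulled. So reaching block $m$ is determined by $\mathcal C$, and $\mathcal C$ involves neither the remaining arms nor the draws for block $m$. ∎

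The next lemma shows that replays do not bias the player's loss, that the bag covers most arms, and that alarms are cheap. In a block that replays $(j,A)$, define

$$D=\mathbf 1\{\text{alarm}\}\sum_{i\in A}\pi(i)\frac m{c(i)}.$$

When $m=1$, put $A=\emptyset$ and $D=0$.

**Lemma 8.** *The following hold.*

*(a) The player's expected loss over the complete blocks equals $6\,\mathbb E\sum\langle p,\bar\ell\rangle$.*

*(b) In every block, $\mathbb E[z^0+z^1\mid\mathcal C]\le2\beta/m+2Q/\tau$.*

*(c) $\mathbb E\sum D\le2QS$.*

*Proof.* (a) Each of the six rounds has a uniform position in its block. Given $\mathcal F$, a recording round has mean loss $\langle\pi,\bar\ell\rangle$, and a balancing round has mean loss $\langle2p-\pi,\bar\ell\rangle$. Given $\mathcal C$, the replay round has mean loss $\langle\pi,\bar\ell\rangle$ by Lemma 7. The claim follows from $3\pi+3(2p-\pi)=6p$.

(b) For $m=1$ we have $z^0+z^1=1$, and the claim is clear. For $m\ge2$, apply Lemma 1 to $\pi$ and to a graph chosen uniformly from those at the recording times of the $m$ records in the bag. Let $q$ be the resulting vector of observation probabilities. By Lemma 7, given $\mathcal C$, the count $c(i)$ is a sum of independent Bernoulli variables with total mean $mq(i)$. Hence, conditionally on $\mathcal C$, we have $\mathbb P(c(i)=0)\le e^{-mq(i)}$ and

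$$\mathbb E\frac m{1+c(i)}=m\int_0^1\mathbb Es^{c(i)}\,ds\le m\int_0^1e^{-mq(i)(1-s)}\,ds\le\frac1{\max\{q(i),1/m\}}.\tag{8}$$

Since $1/c\le2/(1+c)$ for $c\ge1$, Lemma 1 proves (b).

(c) Condition on $\mathcal C$, the order of the rounds, the replayed record and its arm. This determines $A$ and whether there is an alarm. For $i\in A$ we have $c(i)=1+c'(i)$, where $c'$ counts the other $m-1$ records. Their arms are still i.i.d. with law $\pi$. Applying (8) and Lemma 1 to these records bounds the conditional mean of $D$ by

$$\frac m{m-1}\,Q\,\mathbf 1\{\text{alarm}\}\le2Q\,\mathbf 1\{\text{alarm}\}.$$

Each alarm implies a change of graph within its epoch, and it ends that epoch. There are thus at most $S$ alarms. ∎

We can now bound the regret in terms of $Z_{\mathrm{fin}}$.

**Lemma 9.** *$R_T\le5+6\,(8\ln K+4\,\mathbb EZ_{\mathrm{fin}}+4QS)$.*

*Proof.* Let $t$ be the replay round of a block. Define three nonnegative vectors.

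- $y^\circ(i)=m\,\ell_t(i)/c(i)$ for $i\in A$, and $y^\circ(i)=0$ otherwise.
- $\hat y$ is the increase of $Y$ during the block.
- $y$ is the increase of $\min\{Y,\tau/2\}$ during the block.

Then $y\le\hat y\le y^\circ$. The replayed record and the position of $t$ are independent and uniform, so

$$\mathbb E[y^\circ(i)\mid\mathcal F]=\bar\ell(i)\,\mathbf 1\{c(i)>0\},\qquad \mathbb E[\langle\pi,(y^\circ)^2\rangle\mid\mathcal F]\le\tau z^1.\tag{9}$$

In particular, $\mathbb E\sum y(i)\le\sum\bar\ell(i)$ for every arm $i$.

The distributions $p$ are those of Lemma 2 for the sequence $y$. The temperatures are nondecreasing, and the last is at most $8+Z_{\mathrm{fin}}/\ln K$. By (3) and (9), for every $i$,

$$\mathbb E\sum\langle p,y\rangle\le\sum\bar\ell(i)+8\ln K+\mathbb EZ_{\mathrm{fin}}+\mathbb E\sum z^1.\tag{10}$$

It remains to pass from $y$ to $\bar\ell$ on the left. First, (3) and (9) give

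$$\mathbb E\sum\langle p,\bar\ell-y^\circ\rangle\le2\,\mathbb E\sum z^0.\tag{11}$$

Second, $y^\circ=\hat y$ unless there is an alarm. By (3) and Lemma 8(c),

$$\mathbb E\sum\langle p,y^\circ-\hat y\rangle\le2\,\mathbb E\sum D\le4QS.\tag{12}$$

Third, consider one epoch, conditionally on its start. Let $Y$ be its final vector, and let $M$ be the sum of $\hat y-\mathbb E[\hat y\mid\mathcal F]$ over its blocks. There are at most $\tau/4$ blocks, so (9) gives $Y\le M+\tau/4$. Hence

$$\sum_{\text{epoch}}(\hat y-y)=(Y-\tau/2)_+\le(M-\tau/4)_+\le M^2/\tau.$$

The number of blocks is a bounded stopping time. Orthogonality of martingale increments and (9) give $\mathbb E\langle\pi,M^2\rangle\le\tau\,\mathbb E\sum_{\text{epoch}}z^1$. Using (3) and summing over epochs,

$$\mathbb E\sum\langle p,\hat y-y\rangle\le2\,\mathbb E\sum z^1.\tag{13}$$

Add (10)–(13) and apply Lemma 8(a). ∎

**Theorem 3.** *In the changing model, Algorithm 2 satisfies*

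$$R_T=O\Big(\sqrt{\beta T\ln K\ln T}+\beta S\ln T\Big).$$

*Proof.* Let $\lambda=\sqrt{QT\ln K}$. Call an epoch early if it starts with $Z\le\lambda$, and late otherwise.

Each block adds at most 1 to $Z$, and an early epoch has at most $2+\lambda$ blocks. The early epochs therefore contribute at most $2\lambda+2$ to $Z_{\mathrm{fin}}$.

A late epoch has $\tau\ge8+\lambda/\ln K$. Unless an alarm or the horizon ends it, it lasts at least $\lambda/(4\ln K)$ blocks. So there are at most $S+1+T\ln K/\lambda$ late epochs. Within an epoch, $\sum_m2\beta/m\le2\beta(1+\ln T)\le2Q$. Being late is determined by $\mathcal C$, so Lemma 8(b) gives

$$\begin{aligned}\mathbb EZ_{\mathrm{fin}}&\le2\lambda+2+2Q\Big(S+1+\frac{T\ln K}\lambda\Big)+\frac{QT\ln K}\lambda\\&\le5\sqrt{QT\ln K}+2QS+4Q.\end{aligned}$$

Insert this in Lemma 9. The additive terms of order $Q$ and $\ln K$ are absorbed as in Theorem 1. ∎

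## 4 Lower Bound

We now show that a cost of nearly $\beta$ per change is unavoidable. As in Cohen et al. (2016), the best arm's visibility is correlated with its loss. Here each graph must hide that arm for nearly $\beta$ rounds, so the whole pattern of its observations must look ordinary. We achieve this by moment matching, a method familiar from lower bounds for support size estimation (Wu and Yang, 2019).

Each arm will carry a list of labels from a set $[g]$. Write $C_h$ for the number of times that label $h$ occurs in a list.

**Lemma 10.** *Let $n\ge4$ and $\beta\ge3$ be integers, and let $B=\max\{1,\lfloor(\beta-1)/(4n)\rfloor\}$. There are an integer $g$ with $B\le g\le\beta-1$ and two laws $\nu_0,\nu_1$ on lists such that:*

*(a) the list is never empty under $\nu_0$, and is empty with probability at least $1/\sqrt n$ under $\nu_1$;*

*(b) $(C_1,\dots,C_g)$ is exchangeable under both laws;*

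*(c) the two laws of $(C_1,\dots,C_B)$ have total variation distance at most $2^{1-n}$.*

*Proof.* If $\beta-1<4n$, then $B=1$ and we take $g=2$. Under $\nu_0$, the list is one uniform label. Under $\nu_1$, it is empty or equal to $(1,2)$, each with probability $1/2$. In both cases $C_1$ is a fair bit.

Otherwise take $g=\beta-1$, so that $2nB/g\le1/2$. Let $\xi=\mathrm{Bin}(2n,1/2)-n$, and let the list consist of $\xi^2$ independent uniform labels. For $\nu_0$, condition on $\xi$ being odd. For $\nu_1$, condition on $\xi$ being even. Each parity has probability $1/2$. Part (b) is clear, and (a) follows from $2\binom{2n}n4^{-n}\ge1/\sqrt n$.

Given $V=C_1+\dots+C_B$, the vector $(C_1,\dots,C_B)$ has the same multinomial law in both cases. It thus suffices to compare the laws of $V$. Their binomial moments differ by

$$\delta_r=\mathbb E_{\nu_1}\binom Vr-\mathbb E_{\nu_0}\binom Vr=2\Big(\frac Bg\Big)^r\,\mathbb E\Big[(-1)^\xi\binom{\xi^2}r\Big].$$

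The last expectation is a multiple of the $2n$-th finite difference of a polynomial of degree $2r$. It vanishes for $r<n$.

The variable $\xi$ is half a sum of $2n$ independent signs. Its even moments are at most those of a Gaussian with variance $n/2$, so $\mathbb E\xi^{2r}\le r!\,n^r$. Hence $|\delta_r|\le2(nB/g)^r$. By inclusion–exclusion,

$$\mathbb P(V=k)=\sum_{r\ge k}(-1)^{r-k}\binom rk\,\mathbb E\binom Vr.$$

The total variation distance is therefore at most $\frac12\sum_{r\ge n}2^r|\delta_r|\le\sum_{r\ge n}2^{-r}=2^{1-n}$. ∎

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $3\le\beta\le K$, $S\ge0$ and $T\ge3$ be integers. For every player, even one who knows these parameters, there is an instance of the changing model with*

$$R_T\ge c\Big(\min\{T,\sqrt{\beta T}\}+\frac{\min\{\beta S,K,T\}}{\ln^{3/2}T}\Big).$$

*Proof.* It suffices to obtain each term separately. For the first, partition the arms into $\beta$ disjoint cliques, with equal losses inside each clique. This is a $\beta$-armed bandit problem. Its minimax regret is at least $\frac1{20}\min\{T,\sqrt{\beta T}\}$ (Auer et al., 2002, Theorem 5.1).

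For the second term, let $M=\min\{\beta S,K,T\}$ and $n=2\lceil\log_2(8T)\rceil$. We may assume $\beta\le T$ and $M\ge4n$, since otherwise the first term dominates up to a constant. Then $M\ge\beta$.

Take $B,g,\nu_0,\nu_1$ from Lemma 10, and note that $\beta/(16n)\le B\le M/(4n)$. We use $J=\min\{S,\lfloor M/(4nB)\rfloor\}$ phases of $B$ rounds each. Their total length $N=JB$ satisfies

$$\frac M{16n}\le N\le\frac M{4n}.$$

After round $N$, the graph stays fixed and all losses are zero.

*The environments.* In each phase, every arm independently draws a new list. In environment $0$, all lists have law $\nu_0$. In environment $i\in[K]$, arm $i$ uses $\nu_1$ instead. Besides the self-loops, there is an edge $j\to j'$ when the first label of $j$ occurs in the list of $j'$. An arm has loss 0 during a phase if its list is empty, and loss 1 otherwise.

Arms with the same first label form a clique, and at most one arm has an empty list. So every graph has independence number at most $g+1\le\beta$. The graph changes at most $S$ times.

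*Indistinguishability.* Fix $i$, the player's internal randomness, and the lists of all other arms. Until the player pulls $i$, each pull reveals about $i$ only whether its list contains one particular label. If it does, the player also sees that the loss of $i$ is 1.

At most $B$ distinct labels are tested in a phase. By exchangeability, their counts, in the order tested, have the law of the initial coordinates of $(C_1,\dots,C_B)$. This holds even though the labels are chosen adaptively. By Lemma 10(c), environments $0$ and $i$ can therefore be coupled so that the player acts identically up to and including its first pull of $i$. The coupling fails with probability at most

$$J\,2^{1-n}\le2T\,2^{-n}\le\frac1{4\sqrt n},$$

where we used $2^n/\sqrt n\ge2^{n/2}\ge8T$.

*The regret.* In environment $0$, some arm $i$ is pulled during the first $N$ rounds with probability at most $N/K\le1/(4\sqrt n)$. In environment $i$, this probability is then at most $1/(2\sqrt n)$. The player's expected loss there is at least $N(1-1/(2\sqrt n))$. By Lemma 10(a), the expected loss of arm $i$ is at most $N(1-1/\sqrt n)$. The expected regret is thus at least

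$$\frac N{2\sqrt n}\ge\frac M{32\,n^{3/2}}.$$

All lists can be drawn before play, so some deterministic instance attains this bound. ∎

**Corollary 2.** *If $3\le\beta\le K$ and $K\ge\min\{\beta S,T\}$, the minimax regret in the changing model is*

$$\tilde\Theta\big(\min\{T,\ \sqrt{\beta T}+\beta S\}\big).$$

*Algorithm 2 attains it without knowing $\beta$, $S$ or $T$.*

*Proof.* Combine Theorems 3 and 4 with $R_T\le T$. ∎

## 5 Conclusion

A player need not see a feedback graph in order to exploit it against adversarial rewards. If the law of the graph is stationary, Boltzmann exploration with held losses is nearly optimal for both adversarial and stochastic rewards. If the graph changes and there are many arms, the additional regret is about $\beta$ per change, and replaying earlier pulls attains this rate.

Some questions remain. The upper and lower bounds differ by logarithmic factors, and we have not determined the minimax regret when $K<\min\{\beta S,T\}$. Theorem 3 also requires the losses and graphs to be fixed in advance, since an adaptive adversary could target the arms awaiting replay.

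## Supplementary Material

### Proof of Lemma 1

The theorem of Motzkin and Straus (1965) states that a simple undirected graph with edge set $E$ and independence number $\beta_0$ satisfies, for all $u\ge0$,

$$\sum_iu_i^2+2\sum_{\{i,j\}\in E}u_iu_j\ge\frac{(\sum_iu_i)^2}{\beta_0}.$$

Apply this to the undirected graph underlying $G$. Since $G$ has all self-loops, the left side is at most $2\sum_{j\to i}u_ju_i$. Taking expectations and using Jensen's inequality,

$$\sum_{i,j}u_ju_i\,\mathbb P(j\to i)\ge\frac{(\sum_iu_i)^2}{2\beta}.$$

Let $U_\theta=\{i:q(i)\le\theta\}$, and let $u$ be the restriction of $p$ to $U_\theta$. The left side is then at most $\theta\,p(U_\theta)$, so $p(U_\theta)\le2\beta\theta$. Consequently,

$$\sum_i\frac{p(i)}{\max\{q(i),\gamma\}}\le1+\int_1^{1/\gamma}p(U_{1/s})\,ds\le1+2\beta\ln\frac1\gamma,$$

and

$$\sum_ip(i)e^{-mq(i)}=\int_0^\infty me^{-m\theta}\,p(U_\theta)\,d\theta\le\frac{2\beta}m.\qquad∎$$

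### Proof of Lemma 2

Let $X_s=\sum_{r\le s}y_r$, and define

$$\Phi(X,\tau)=-\tau\ln\sum_ie^{-X(i)/\tau}=\min_b\big\{\langle b,X\rangle-\tau H(b)\big\},$$

where the minimum is over probability vectors. The inequalities $-\ln u\ge1-u$ and $e^{-u}\le1-u+u^2/2$ give

$$\Phi(X_s,\tau_s)-\Phi(X_{s-1},\tau_s)=-\tau_s\ln\langle b_s,e^{-y_s/\tau_s}\rangle\ge\langle b_s,y_s\rangle-\frac{\langle b_s,y_s^2\rangle}{2\tau_s}.$$

For $s\ge2$, the vector $b_s$ attains the minimum defining $\Phi(X_{s-1},\tau_s)$, so

$$\Phi(X_{s-1},\tau_s)-\Phi(X_{s-1},\tau_{s-1})\ge-(\tau_s-\tau_{s-1})H(b_s).$$

Sum both inequalities over $s$. The lemma follows from $\Phi(0,\tau_1)=-\tau_1\ln K$ and $\Phi(X_n,\tau_n)\le X_n(i)$. ∎
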